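# ON THE EQUILIBRIA OF THE POTENTIAL REDUCTION VECTOR FIELD FOR LINEAR PROGRAMMING WHEN $q<n$

Claude

*Autonomous unpublished manuscript*

Consider a linear program $\min\{c^Tx;\ Ax=b,\ x\geq 0\}$ in $n$ variables with optimal value $0$, a nonconstant objective, a strictly positive feasible point and a bounded optimal face. We ask how many zeros the potential reduction vector field

$$\Phi_q(x)=-XP_{AX}\Big[Xc-\frac{c^Tx}{q}\mathbf 1\Big]$$

can have when $0<q<n$. Let $k=\lceil\min\{q,n-q\}\rceil$. If $q$ is not an integer, we bound the number of zeros in terms of $k$ and the distance from $q$ to the integers alone, whatever the size and the data of the program. This bound is doubly exponential in $k$. For each program and each $\eta\in(0,1/2]$, it improves to $O(2^kk^7\ln^2(1/\eta))$ outside a set of values of $q$ of measure at most $\eta$. The factor $2^k$ is necessary: for all $n$ and all noninteger $q$ with $k\geq3$, some program has at least $2^{k-3}$ asymptotically stable zeros. The upper bounds follow from a property of the central path. As long as the primal optimality gap is at most $k$ times the barrier parameter $\mu$, their ratio is within $\delta\le1/2$ of an integer, except on $O(2^kk^3\ln(1/\delta))$ dyadic ranges of $\mu$.

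## 1. Introduction

Karmarkar's algorithm [9] and its affine variant due to Gonzaga [7] solve the problem

$$\text{(P)}\qquad \min_x\{c^Tx;\ Ax=b,\ x\geq0\},$$

where $A$ is an $m\times n$ matrix and the optimal value is $0$, by reducing the potential function

$$\Pi_q(x)=q\ln c^Tx-\sum_{j=1}^n\ln x_j .$$

Gonzaga's potential reduction (PR) algorithm moves along $\Phi_q(x)$, where $X=\operatorname{diag}(x)$ and $P_{AX}$ is the orthogonal projection onto the null space of $AX$. Following work on the affine and projective scaling trajectories [1], [4], Monteiro [11] analyzed the trajectories of $\Phi_q$ for $q\geq n$, assuming a bounded feasible set when $q=n$. He proved that they all converge to the center of the optimal face, and he determined their directions of approach. Tütüncü [13] obtained primal-dual counterparts.

The analysis in [11] begins by showing that a zero of $\Phi_q$ must lie on the central path, and that there is none for the values of $q$ considered. For $q<n$, zeros do occur. They are the critical points of $\Pi_q$, and the stable ones trap trajectories away from the optimal face. This paper asks how many there can be.

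Let $Z(q)$ be the number of zeros, let $k=\lceil\min\{q,n-q\}\rceil$, and let $\delta$ be the distance from $q$ to the integers. Under the assumptions of [11] on (P), recalled in §2, we prove that

$$Z(q)\leq(1/\delta)^{O(2^kk^4)}\qquad\text{for every noninteger }q\in(0,n).$$

For instance, the number of zeros of $\Phi_{n-5/2}$ is bounded by an absolute constant over all such programs. For each program and each $\eta\in(0,1/2]$, we also prove that

$$Z(q)=O\big(2^kk^7\ln^2(1/\eta)\big)\qquad\text{for all }q\text{ outside a set of measure at most }\eta .$$

In the other direction, for every $n$ and every noninteger $q$ with $k\geq3$, we construct a program with at least $2^{k-3}$ stable zeros. Averaged over $q$ between two consecutive integers, the worst-case number of zeros is $2^k$ up to a polynomial factor in $k$. For integer $q$ and an unbounded feasible set, $Z(q)$ can be infinite. For integer $q$ and a bounded feasible set it is finite, but we obtain no uniform bound.

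The earlier counts known to us are algebraic and grow with the size of the program. For generic exponents, Varchenko [14] and Orlik and Terao [12] count the complex critical points of a product of powers of affine functions. For real data the answer is the number of bounded regions of the associated arrangement, which here can be of order $\binom nm$. The degree of the central curve, computed by De Loera, Sturmfels and Vinzant [5], is generically a similar binomial coefficient. These counts do not single out the feasible points.

Our approach uses the ratio $\kappa=c^Tx/\mu$ along the central path, where $\mu$ is the barrier parameter. The zeros of $\Phi_q$ are the central points with $\kappa=q$. Vavasis and Ye [15] divide the central path into nearly straight pieces and curved pieces, with the lengths of the latter bounded in terms of $n$ and a condition number. Allamigeon, Dadush, Loho, Natura and Végh [3] remove the condition number, with bounds of the form $\binom nm\operatorname{poly}(n)$. Deep inside a straight piece one expects $\kappa$ to be near an integer, namely the number of variables that shrink in proportion to $\mu$. Our main technical result bounds the set on which $\kappa$ is at most $k$ and is not near an integer. The bound involves neither a condition number nor $m$ nor $n$.

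In §2 we relate the zeros of $\Phi_q$ to $\kappa$ and to the limits of the trajectories. The near-integrality of $\kappa$ is proved in §3. The upper bounds on $Z(q)$ are derived in §4, and the lower bound in §5.

## 2. Problem description and preliminary results

This section fixes the notation and describes the role of the zeros in the dynamics of $\Phi_q$.

**2.1. *Problem description.*** Let $S_F$ be the feasible set of (P), let $S_I=\{x\in S_F;\ x>0\}$, and let $L$ be the null space of $A$. Products and inverses of vectors are taken componentwise, and $\|\cdot\|$ is the Euclidean norm. In §§3–5, all constants implied by $O(\cdot)$ are absolute. The following assumption is in force throughout.

ASSUMPTION 2.1. *The set $S_I$ is nonempty, the optimal value is $0$, $c^Tx>0$ on $S_I$, the optimal face is nonempty and bounded, and $\operatorname{rank}(A)=m$.*

We recall the standard facts about the central path (see [1], [10]), writing $\mu=e^{-\tau}$. For each $\tau\in\mathbf R$ there are unique $x(\tau)\in S_I$ and $z(\tau)\in c+L^\perp$ with $x(\tau)z(\tau)=e^{-\tau}\mathbf 1$, and they are analytic in $\tau$. As $\tau\to\infty$ they converge to the centers $x^*$ and $z^*$ of the primal and dual optimal faces. Thus

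$$x(\tau)\in x^*+L,\qquad z(\tau)\in z^*+L^\perp,\qquad x^*,z^*\geq0,\qquad (x^*)^Tz^*=0. \tag{2.1}$$

On $S_F$ we have $c^Tx=(z^*)^Tx$. Define

$$\kappa(\tau)=e^\tau c^Tx(\tau)=e^\tau(z^*)^Tx(\tau).$$

By (2.1), $x(\sigma)^Tz(\tau)=(z^*)^Tx(\sigma)+(x^*)^Tz(\tau)$ for all $\sigma,\tau$. Taking $\sigma=\tau$ gives $n-\kappa(\tau)=e^\tau(x^*)^Tz(\tau)$, and therefore

$$x(\sigma)^Tz(\tau)=e^{-\sigma}\kappa(\sigma)+e^{-\tau}\big(n-\kappa(\tau)\big). \tag{2.2}$$

REMARK 2.1. Exchanging $(x,x^*,L)$ with $(z,z^*,L^\perp)$ preserves (2.1) and exchanges $\kappa$ with $n-\kappa$. The estimates for $\kappa$ in §§3 and 4 use only this symmetric description, so they also hold for $n-\kappa$.

**2.2. *Preliminary results.*** The first assertion below is a restatement of [11, Lemma 2.1].

LEMMA 2.1. *For $q>0$, the map $\tau\mapsto x(\tau)$ is a bijection from the solutions of $\kappa(\tau)=q$ onto the zeros of $\Phi_q$ in $S_I$. If $\kappa-q$ changes sign from negative to positive at $\tau$, then $x(\tau)$ is a strict local minimizer of $\Pi_q$ and an asymptotically stable zero of $\Phi_q$.*

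PROOF. We have $\Phi_q(x)=0$ exactly when $(c^Tx/q)x^{-1}\in c+L^\perp$, that is, when $x=x(\tau)$ with $e^{-\tau}=c^Tx/q$. The function $v(\tau)=c^Tx(\tau)$ satisfies $v'=-e^\tau\|P_{AX}Xc\|^2<0$, so the map is injective.

The point $x(\tau)$ is the unique minimizer of $\Pi_q$ on $\{x\in S_I;\ c^Tx=v(\tau)\}$, and

$$\frac{d}{d\tau}\Pi_q(x(\tau))=(q-\kappa)\frac{v'}{v}.$$

A sign change of the stated kind therefore gives a strict local minimizer, which is an isolated zero. Along a solution of $\dot x=\Phi_q(x)$, the derivative of $\Pi_q$ is $-(q/c^Tx)\|x^{-1}\Phi_q(x)\|^2$. Asymptotic stability follows from Lyapunov's theorem. □

THEOREM 2.1. *Assume that $S_F$ is bounded and $q>0$. Then $Z(q)$ is finite, and every trajectory of $\Phi_q$ converges either to $x^*$ or to a zero of $\Phi_q$. If $q\geq n-1$, there are no zeros.*

PROOF. As $\tau\to-\infty$ we have $\kappa\to0$. As $\tau\to\infty$, the sum $\kappa=\sum_jz_j^*/z_j(\tau)$ tends to the number of nonzero components of $z^*$, which is positive. So $\kappa$ is analytic and nonconstant. It is also semialgebraic in $e^\tau$, and hence takes each value finitely often.

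Since $S_F$ is bounded, the nonzero vector $x(\tau)-x^*\in L$ has a negative component. Hence $n-\kappa=\sum_jx_j^*/x_j(\tau)>1$, which proves the last assertion.

For convergence we use the integration device of [11, Proposition 3.4]. Let $\chi(w)$ minimize $w^Tx-\sum_j\ln x_j$ over $S_I$. The derivative of $\chi$ is $-XP_{AX}X$, evaluated at $x=\chi(w)$. Given $x^0\in S_I$, put $p=(x^0)^{-1}$ and solve

$$t'(s)=\frac{q}{c^T\psi(s)}-t(s),\qquad t(0)=0,\qquad\text{where }\psi(s)=\chi\big(t(s)c+e^{-s}p\big).$$

Then $\psi(0)=x^0$, $\psi'=(q/c^T\psi)\Phi_q(\psi)$, and $t(s)>0$ for $s>0$. With $\tau(s)=\ln t(s)$ and $\bar x=x(\tau(s))$, the optimality conditions give

$$\sum_j\frac{(\psi_j-\bar x_j)^2}{\psi_j\bar x_j}=(\bar x-\psi)^T(\psi^{-1}-\bar x^{-1})=e^{-s}p^T(\bar x-\psi).$$

Thus the ratios $\bar x_j/\psi_j$ are bounded, and they tend to $1$ if $s\to\infty$. The same holds for $\gamma=(z^*)^T\bar x/(z^*)^T\psi$. Moreover,

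$$\tau'=q\gamma/\kappa(\tau)-1 .$$

Because $\kappa$ is bounded away from $0$ on $[0,\infty)$, the solution exists for all $s\geq0$. Because $c^T\psi$ is bounded, $\psi$ traces the whole forward trajectory through $x^0$.

If $\kappa(\sigma)\neq q$, then for large $s$ the function $\tau(s)$ can cross $\sigma$ in only one direction. Such points $\sigma$ are dense, so $\tau(s)$ has a limit in $[-\infty,\infty]$. The differential equation excludes $-\infty$ and forces $\kappa=q$ at a finite limit. If the limit is $+\infty$, then $\psi\to x^*$. □

The value $n-1$ cannot be lowered. On the unit simplex with $c=(1,\dots,1,0)^T$, the function $\kappa$ takes every value in $(0,n-1)$.

## 3. Near-integrality of the primal gap along the central path

From here on, $S_F$ may be unbounded. For an integer $k\geq1$ and $0<\delta\leq1/2$, let

$$E(k,\delta)=\{\tau\in\mathbf R;\ \kappa(\tau)\leq k,\ \operatorname{dist}(\kappa(\tau),\mathbf Z)\geq\delta\}.$$

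THEOREM 3.1. *The set $E(k,\delta)$ can be covered by $O(2^kk^3\ln(1/\delta))$ intervals of length $1$.*

The idea is as follows. For $\tau$ much larger than $\sigma$, relation (2.2) says that $\sum_jz_j(\tau)/z_j(\sigma)$ is close to $\kappa(\sigma)$. For $\tau=\sigma$, every partial sum is an integer. This discrepancy produces a nonsingular triangular matrix, as in the linear algebra method of extremal set theory (see [6]). A variable that stays nearly constant over a stretch of the path contributes only rank one to this matrix, so many such stretches are needed at every scale. On the other hand, only about $k$ of them can overlap.

Three lemmas make this precise. The first removes $n$ from (2.2). Put $\xi(\tau)=(z(\tau),e^{-\tau}x(\tau))\in\mathbf R^{2n}$. For $\sigma<\tau$, define the following functions of the pair $(\sigma,\tau)$:

$$\epsilon=e^{\sigma-\tau},\qquad r_i=\frac{\xi_i(\tau)}{\xi_i(\sigma)}\quad(i\leq2n),\qquad g_j=\big|r_j^{1/2}-r_{n+j}^{1/2}\big|\quad(j\leq n).$$

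Since $r_jr_{n+j}=\epsilon^2$, we have

$$r_j+r_{n+j}=g_j^2+2\epsilon. \tag{3.1}$$

LEMMA 3.1. *Let $\sigma<\tau$ and $\kappa(\sigma),\kappa(\tau)\leq k$. Then*

(a) *$\|g\|^2\leq k$ and $\big|\|g\|^2-\kappa(\sigma)\big|\leq2k\epsilon$;*

(b) *$\sum_{i\in I}r_i\leq k+2\epsilon|I|$ for every $I\subseteq\{1,\dots,2n\}$;*

(c) *if $\sigma<\hat\sigma<\tau$, and primes and double primes refer to the pairs $(\sigma,\hat\sigma)$ and $(\hat\sigma,\tau)$, then $g\leq g'g''+\sqrt{\epsilon'}\,g''+\sqrt{\epsilon''}\,g'$.*

PROOF. By (2.2),

$$\sum_{j\le n}r_j=\kappa(\sigma)+\epsilon(n-\kappa(\tau)),\qquad \sum_{j\le n}r_{n+j}=\epsilon^2\kappa(\tau)+\epsilon(n-\kappa(\sigma)).$$

With (3.1), this gives $\|g\|^2=(1-\epsilon)(\kappa(\sigma)-\epsilon\kappa(\tau))$, and (a) follows. Statement (b) follows from (a) and (3.1).

For (c), let $u'$ be the smaller of $(r_j')^{1/2}$ and $(r_{n+j}')^{1/2}$, and define $u''$ likewise. Then $u'\leq\sqrt{\epsilon'}$ and $u''\leq\sqrt{\epsilon''}$. Both $r_j^{1/2}$ and $r_{n+j}^{1/2}$ lie between $u'u''$ and $(u'+g_j')(u''+g_j'')$, which gives (c). □

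In the next two lemmas, $K\geq8$ and $H\geq\ln(2k)$ are integers. We assume that $E(k,\delta)$ contains points $\sigma_0<\dots<\sigma_{2HK}$ whose consecutive distances are at least $\ln(40k)$, and we put $\tau_a=\sigma_{2Ha}$ for $a=1,\dots,K$.

LEMMA 3.2. *There is a set $I\subseteq\{1,\dots,2n\}$ with $|I|\leq4kK^2$ such that, for all $a<a'$,*

$$\Big|\sum_{i\in I}r_i(\tau_a,\tau_{a'})-\kappa(\tau_a)\Big|\leq5kK^2e^{-H}. \tag{3.2}$$

*Moreover, with $I_{aa'}=\{i;\ r_i(\tau_a,\tau_{a'})\geq e^{-2H}\}$, we have for all $a<K$*

$$\sum_{i\in I_{a,a+1}}r_i(\tau_a,\tau_{a+1})^{1/(2H)}\leq k+\tfrac15. \tag{3.3}$$

PROOF. The ratio $r_i(\tau_a,\tau_{a'})$ is a product of $D=2H(a'-a)$ ratios $r_i(\sigma_l,\sigma_{l+1})$. The arithmetic-geometric mean inequality and Lemma 3.1(b) give

$$e^{-1}|I_{aa'}|\leq\sum_{i\in I_{aa'}}r_i(\tau_a,\tau_{a'})^{1/D}\leq k+\frac{|I_{aa'}|}{20k}.$$

Hence $|I_{aa'}|\leq4k$, and (3.3) follows.

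Let $J$ consist of those $j\leq n$ for which $j$ or $n+j$ belongs to some $I_{aa'}$. Let $I=J\cup(n+J)$, so that $|I|\leq4kK^2$. Fix $a<a'$ and apply Lemma 3.1(c) to $(\tau_a,\tau_{a'})$ with $\hat\sigma=\sigma_{H(a+a')}$. Then $\epsilon',\epsilon''\leq e^{-2H}$, and $g_j\leq e^{-H}$ for $j\notin J$. By the Cauchy–Schwarz inequality and Lemma 3.1(a),

$$\sum_{j\notin J}g_j^2\leq e^{-H}\sum_j\big(g_j'g_j''+g_jg_j'+g_jg_j''\big)\leq3ke^{-H}.$$

By (3.1), $\sum_{i\in I}r_i=\sum_{j\in J}g_j^2+\epsilon|I|$. The left side of (3.2) is therefore at most $2k\epsilon+3ke^{-H}+4kK^2\epsilon$. Since $\epsilon\leq e^{-H}$ and $K\ge 8$, this proves (3.2). □

Define the nondecreasing functions $\phi_i(a)=-\ln\min_{1\le a'\leq a}\xi_i(\tau_{a'})$. Lemma 3.1(b) gives $r_i(\tau_{a'},\tau_a)\leq2k$ for $a'<a$. Hence

$$e^{-\phi_i(a)}\leq\xi_i(\tau_a)\leq2k\,e^{-\phi_i(a)}. \tag{3.4}$$

For $y\in\mathbf R$, the set $W_i(y)=\{a;\ y<\phi_i(a)<y+H\}$ consists of consecutive integers. For $G\subseteq\{1,\dots,K\}$, let

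$$\nu(G)=\sum_{i\in I}\operatorname{meas}\{y;\ |W_i(y)\cap G|\geq2\}.$$

LEMMA 3.3. *Let $\lambda=\ln(65k^3K^6/\delta)$. Then $\nu(G)\geq(|G|-1)(H-2\lambda)$ for every nonempty $G$.*

PROOF. We may assume that $s=|G|\geq2$. Relabel the elements of $G$ in order as $1,\dots,s$, keeping their values $\tau_a$ and $\phi_i(a)$.

*Step 1.* Fix $i\in I$. The set $\{y;\ |W_i(y)\cap G|\geq2\}$ is the union of the possibly empty intervals

$$U_a=\big(\phi_i(a+1)-H,\ \phi_i(a)\big),\qquad1\leq a<s.$$

A point of $U_a\cap U_{a'}$ lies in every interval with an intermediate index. So each connected component of the union comes from a block of consecutive indices $\alpha\leq a\leq\beta$, and the blocks are disjoint. The length of this component is $\ell=H+\phi_i(\beta)-\phi_i(\alpha+1)$.

To the component we attach the $s\times s$ matrix $R$ with

$$R_{aa'}=\xi_i(\tau_{a'})/\xi_i(\tau_a)\quad\text{if }\alpha\leq a\leq\beta\text{ and }a'>\alpha,$$

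and $R_{aa'}=0$ otherwise. It has rank one, and its diagonal entries are $0$ or $1$. By (3.4), all its entries are at most $2ke^{\ell-H}$.

If $a$ lies in the block, then $R_{aa'}=r_i(\tau_a,\tau_{a'})$ for every $a'>a$. If $a<s$ lies in no block, then $U_a$ is empty, and (3.4) gives $r_i(\tau_a,\tau_{a'})\leq2ke^{-H}$ for every $a'>a$.

*Step 2.* Add the matrices $R$ over all $i\in I$ and all components, and subtract the rank one matrix whose $(a,a')$ entry is $\kappa(\tau_a)$. Each diagonal entry of the result is an integer minus $\kappa(\tau_a)$, so it has modulus at least $\delta$. By Step 1 and (3.2), each entry above the diagonal has modulus at most

$$(5kK^2+2k|I|)e^{-H}\leq13k^2K^2e^{-H}.$$

Delete the entries above the diagonal by subtracting $s-1$ matrices, each supported on one row. We obtain a lower triangular matrix $\Lambda$ with $|\det\Lambda|\geq\delta^s$.

*Step 3.* We have written $e^H\Lambda$ as a sum of at most $5kK^3$ matrices $u_lv_l^T$ with

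$$\|u_l\|_\infty\|v_l\|_\infty\leq13k^2K^2w_l.$$

Here $w_l=e^\ell$ for a component of length $\ell$, $w_l=e^H$ for the matrix of the $\kappa(\tau_a)$, and $w_l=1$ for the rest. Every $w_l$ is at least $1$, and their product is $e^{H+\nu(G)}$.

Expand $\det(\sum_lu_lv_l^T)$ by the Cauchy–Binet formula, and bound the two minors in each term by Hadamard's inequality. This gives

$$(\delta e^H)^s\leq(5kK^3)^s\,s^s\,(13k^2K^2)^s\,e^{H+\nu(G)}.$$

Since $2\leq s\leq K$, we conclude that $\nu(G)\geq(s-1)H-s\lambda\geq(s-1)(H-2\lambda)$. □

PROOF OF THEOREM 3.1. Take $K=2^{k+2}$ and $H=\lceil10k\lambda\rceil$. Suppose that points $\sigma_0,\dots,\sigma_{2HK}$ as above exist. We derive a contradiction by computing one sum in two ways.

Fix $a<K$ and put $\Delta_i=\phi_i(a+1)-\phi_i(a)$. Then $\nu(\{a,a+1\})=\sum_{i\in I}(H-\Delta_i)^+$. If $\Delta_i<H$, then (3.4) gives

$$r_i(\tau_a,\tau_{a+1})\geq e^{-\Delta_i}/(2k)\geq e^{-2H}.$$

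In that case $i\in I_{a,a+1}$ and $1-\Delta_i/H\leq e^{-\Delta_i/(2H)}\leq(2kr_i)^{1/(2H)}$. Since $\lambda\geq\ln(2k)$, relation (3.3) yields

$$\nu(\{a,a+1\})\leq He^{1/(20k)}\big(k+\tfrac15\big)\leq H\big(k+\tfrac25\big). \tag{3.5}$$

Let $\mathcal G$ be the family of all residue classes in $\{1,\dots,K\}$ modulo $d$, for $d=1,2,4,\dots,K/2$. Then

$$\sum_{G\in\mathcal G}(|G|-1)=\sum_d(K-d)=(k+1)K+1 .$$

Let $W\subseteq\{1,\dots,K\}$ consist of $l+1$ consecutive integers, where $2^p\leq l<2^{p+1}$. The number of classes modulo $d$ that meet $W$ in at least two points is $d$ if $d<2^p$, is $l+1-2^p$ if $d=2^p$, and is $0$ otherwise. These numbers add up to $l$, which is also the number of pairs $\{a,a+1\}$ contained in $W$. Applying this to $W_i(y)$, integrating over $y$ and summing over $i\in I$, we obtain

$$\sum_{G\in\mathcal G}\nu(G)=\sum_{a<K}\nu(\{a,a+1\}).$$

By Lemma 3.3, the left side is at least $(k+1)KH(1-\frac1{5k})\geq KH(k+\frac35)$. By (3.5), the right side is at most $KH(k+\frac25)$. This is the desired contradiction.

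A maximal subset of $E(k,\delta)$ with mutual distances at least $\ln(40k)$ therefore has at most $2HK$ points. So $E(k,\delta)$ is covered by $2HK$ intervals of length $2\ln(40k)$. Since $H=O(k^2\ln(1/\delta))$, the theorem follows. □

Theorem 3.1 depends on the constraints being linear. For the semidefinite-representable problem $\min\{v;\ v\geq y^2,\ y\geq0\}$ with barrier $-\ln(v-y^2)-\ln y$, the central path satisfies $v/\mu=3/2$ for all $\mu$.

## 4. Upper bounds on the number of zeros of $\Phi_q$

Theorem 3.1 confines the zeros to a bounded number of intervals, and it remains to count them within each interval. We use the standard combination of Jensen's formula and propagation of smallness (compare [8]). For this we need a radius of analyticity that does not depend on $n$. Given an integer $k\geq 1$, let $h=1/(64k)$.

LEMMA 4.1. *If $\kappa(\tau_0)\leq k$, then $\kappa$ extends holomorphically to the disc $|\tau-\tau_0|<8h$, and $|\kappa|\leq2k$ there.*

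PROOF. Let $X=\operatorname{diag}(x(\tau_0))$, let $P$ be the orthogonal projection onto $X^{-1}L$, and let $u=P\mathbf 1=e^{\tau_0}PXz^*$. Then

$$\|u\|\leq e^{\tau_0}\|Xz^*\|_1=\kappa(\tau_0)\leq k.$$

On the disc, $\zeta=e^{\tau-\tau_0}-1$ satisfies $|\zeta|\leq1/(6k)$. Hence the map

$$d\mapsto-\zeta u+P\big[d^2(\mathbf 1+d)^{-1}\big]$$

sends the ball $\{d\in\mathbf C^n;\ \|d\|\leq1/4\}$ into itself, with Lipschitz constant at most $7/9$. Its fixed point $d$ is holomorphic in $\tau$ and real for real $\tau$. It satisfies $Pd=d$ and $P(\mathbf 1+d)^{-1}=(1+\zeta)u$.

For real $\tau$, these equations say that $X(\mathbf 1+d)=x(\tau)$. The required extension is therefore $(1+\zeta)(\kappa(\tau_0)+u^Td)$, whose modulus is at most $\frac76\cdot\frac54k\leq2k$. □

For $0<q\leq k$ and real $\tau_0$ with $\kappa(\tau_0)\leq k$, define

$$M(\tau_0)=-\ln\max\Big\{\frac{|\kappa(\tau)-q|}{3k};\ \tau\in\mathbf C,\ |\tau-\tau_0|\leq h\Big\}\in[0,\infty].$$

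LEMMA 4.2. (a) *The equation $\kappa=q$ has at most $M(\tau_0)$ solutions in $[\tau_0-h,\tau_0+h]$.*

(b) *If $\tau_1$ lies in this interval and $\kappa(\tau_1)\leq k$, then $M(\tau_0)\leq2M(\tau_1)$.*

PROOF. The function $f=(\kappa-q)/(3k)$ has modulus at most $1$ on the disc of Lemma 4.1. Choose a point within $h$ of $\tau_0$ at which $|f|=e^{-M(\tau_0)}$. Jensen's formula on the disc of radius $6h$ about this point bounds the number of zeros within $2h$ of it by $M(\tau_0)/\ln3$. This proves (a).

The three circles theorem with center $\tau_0$ and radii $h,2h,4h$ gives $|f|\leq e^{-M(\tau_0)/2}$ for $|\tau-\tau_0|\leq2h$. This proves (b). □

THEOREM 4.1. *Let $q\in(0,n)$ be noninteger, $k=\lceil\min\{q,n-q\}\rceil$ and $\delta=\operatorname{dist}(q,\mathbf Z)$. Then*

$$Z(q)\leq(1/\delta)^{O(2^kk^4)}.$$

PROOF. By Lemma 2.1 and Remark 2.1, it suffices to count the solutions of $\kappa=q$ when $q<k$. They lie in the closed set

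$$F=\{\tau;\ |\kappa(\tau)-q|\leq\delta/2\}\subseteq E(k,\delta/2).$$

By Theorem 3.1, $F$ is covered by $T=O(2^kk^4\ln(1/\delta))$ intervals of length $h$. Each component of $F$ is thus a compact interval of length at most $Th$. At its endpoints $|\kappa-q|=\delta/2$, so $M\leq\ln(6k/\delta)$ there.

At most $T$ applications of Lemma 4.2(b) give $M\leq2^T\ln(6k/\delta)$ throughout $F$. Lemma 4.2(a) now yields $Z(q)\leq T2^T\ln(6k/\delta)$. □

THEOREM 4.2. *For every $\eta\in(0,1/2]$ there is a set $Q$ of measure at most $\eta$, depending on* (P), *such that every $q\in(0,n)\setminus Q$ satisfies*

$$Z(q)=O\big(2^kk^7\ln^2(1/\eta)\big),\qquad k=\lceil\min\{q,n-q\}\rceil .$$

PROOF. Fix $k$ and divide $\mathbf R$ into closed intervals of length $h/k$. Call an interval *low* if $\kappa\leq k$ at one of its points. On a low interval, Lemma 4.1 and Cauchy's estimate give $|\kappa'|\leq32k^2$. So the oscillation $\omega$ of $\kappa$ on it is at most $1/2$.

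If $\omega\geq2^{-i}$, the interval meets $E(k+1,2^{-i-1})$. By Theorem 3.1,

$$\text{the number of low intervals with }\omega\geq2^{-i}\text{ is }O(2^kk^5i). \tag{4.1}$$

For an integer $l\geq k$, let $Q_k$ be the union of the images under $\kappa$ of the low intervals with $\omega<2^{-l}$. By (4.1), its measure is at most

$$\sum_{i>l}2^{1-i}\,O(2^kk^5i)=O(2^kk^5l\,2^{-l}).$$

This is at most $\eta2^{-k-1}$ for some $l=O(k+\ln(1/\eta))$.

Let $q\in(0,k]\setminus Q_k$. Each solution of $\kappa=q$ lies in a low interval with $\omega\geq2^{-l}$. Somewhere on such an interval $|\kappa-q|\geq2^{-l-1}$. By Lemma 4.2(a), the interval contains at most $\ln(6k2^l)=O(l)$ solutions. By (4.1), the total is $O(2^kk^5l^2)$.

By Remark 2.1, there is a similar exceptional set for $q\in[n-k,n)$. Let $Q$ be the union of both kinds of exceptional sets over all $k\geq1$. □

The integers have to be excluded from Theorem 4.1. For an integer $q\in(0,n)$, the problem

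$$\min\{x_1+\dots+x_q;\ x_{q+1}=\dots=x_n=1,\ x\geq0\}$$

has $\kappa\equiv q$, so its whole central path consists of zeros of $\Phi_q$.

## 5. Linear programs with exponentially many stable zeros

In this section we show that the factor $2^k$ is necessary for every $n$. The construction adds two variables and makes the new central path run through the old one twice, first forward and then backward. Its basic step combines a minimum and a sum, as in the example of Allamigeon, Benchimol, Gaubert and Joswig [2]. We impose no bound on the size of the data.

Let $V\subseteq\mathbf R^n$ be a subspace and let $w,c\geq0$ be nonzero vectors. Consider the problem

$$\min\{c^Tx;\ x\in V,\ w^Tx=1,\ x\geq0\}.$$

Call $(V,w,c)$ *admissible* if this problem, written with independent equations, satisfies Assumption 2.1, and some $d\in V$ satisfies $d\geq0$, $w^Td=0$ and $c^Td=1$. The central points of an admissible triple satisfy

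$$x(\tau)^{-1}-e^\tau c-\rho w\in V^\perp \tag{5.1}$$

for some $\rho$. Taking the inner product with $x(\tau)$ shows that $\rho=n-\kappa(\tau)$, which is positive because $x^*\neq0$.

For $\epsilon>0$, define a triple in $\mathbf R^{n+2}$ by

$$\tilde w=(w,1,0),\qquad\tilde c=(\epsilon w,0,1),\qquad\tilde V=\{\tilde x=(x,s_1,s_2);\ x\in V,\ c^Tx=(\tilde c+\epsilon\tilde w)^T\tilde x\}.$$

We write $\tilde\kappa$ for its function $\kappa$.

LEMMA 5.1. *Let $(V,w,c)$ be admissible. Then $(\tilde V,\tilde w,\tilde c)$ is admissible for all small $\epsilon$. Fix $\tau$, and write $t=e^\tau$, $\kappa=\kappa(\tau)$ and $\rho=n-\kappa$. There are $\tau'$ and $\tau''$, depending on $\epsilon$, such that as $\epsilon\to0$,*

$$\tilde\kappa(\tau')\to1+\kappa,\qquad e^{\tau'}\to\frac{(1+\kappa)(1+\rho)}{\kappa\rho}\,t,\qquad\tilde\kappa(\tau'')\to1+\rho,\qquad\epsilon^2e^{\tau''}\to\frac{\kappa\rho}{t}.$$

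PROOF. Let $v=c^Tx(\tau)=\kappa/t$. For small $\epsilon$ and $\epsilon/(v-\epsilon)<\theta<1$, the point

$$\tilde x=(\theta x(\tau),s_1,s_2),\qquad s_1=1-\theta,\qquad s_2=\theta(v-\epsilon)-\epsilon,$$

is strictly feasible for the new problem, with objective value $\theta v-\epsilon$.

The point $(\epsilon d,1,0)$ is feasible with value $0$, and $(d,0,1)$ serves as the new vector $d$. A recession direction $(x,s_1,s_2)$ of the new optimal face has $s_1=s_2=w^Tx=c^Tx=0$. It vanishes because the old optimal face is bounded. This proves admissibility.

The feasible directions of the new problem are $\tilde p=(p,\,-w^Tp,\,c^Tp-\epsilon w^Tp)$ with $p\in V$, and they satisfy $\tilde c^T\tilde p=c^Tp$. By (5.1),

$$(\tilde x^{-1})^T\tilde p=\Big(\frac t\theta+\frac1{s_2}\Big)c^Tp+\Big(\frac\rho\theta-\frac1{s_1}-\frac\epsilon{s_2}\Big)w^Tp .$$

Hence $\tilde x$ is a central point whenever

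$$\frac\theta{s_1}+\frac{\epsilon\theta}{s_2}=\rho. \tag{5.2}$$

Its parameter $\tilde\tau$ then satisfies

$$e^{\tilde\tau}=\frac t\theta+\frac1{s_2},\qquad\tilde\kappa(\tilde\tau)=\kappa\Big(1-\frac\epsilon{\theta v}\Big)+1+\frac{\epsilon\theta}{s_2}. \tag{5.3}$$

The left side of (5.2) tends to infinity at both ends of the range of $\theta$, while its value at $\theta=\sqrt\epsilon$ tends to $0$ with $\epsilon$. So for small $\epsilon$ there is a root on each side of $\sqrt\epsilon$.

For the larger root, $\epsilon/\theta\to0$. Hence $s_2/\theta\to v$ and, by (5.2), $\theta\to\rho/(1+\rho)$. For the smaller root, (5.2) gives $\epsilon\theta/s_2\to\rho$. Hence $s_2/\theta\to0$ and $\epsilon/\theta\to v$. Substitution in (5.3) gives the limits for $\tau'$ and $\tau''$, respectively. □

LEMMA 5.2. *For every integer $l\geq1$ and every $\eta\in(0,1/2)$, there are an admissible triple in $\mathbf R^{2l+1}$ and points $\tau_1<\dots<\tau_{2^l}$ such that $\kappa(\tau_i)>l+1-\eta$ for odd $i$ and $\kappa(\tau_i)<l+\eta$ for even $i$.*

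PROOF. For $l=1$, take $V=\{x;\ x_3=x_1+x_2\}$, $w=(1,0,0)$, $c=(0,1,0)$ and $d=(0,1,1)$. Along the central path, $\kappa=1+x_2/(1+x_2)$ decreases from $2$ to $1$.

For the inductive step, apply the statement for $l$ with $\eta/2$. By the intermediate value theorem, we may choose the $\tau_i$ so that $\kappa(\tau_i)$ equals $l+1-\eta/2$ and $l+\eta/2$ alternately. These two values add up to the number of variables. So $\kappa\rho$ and $(1+\kappa)(1+\rho)$ do not depend on $i$, and Lemma 5.1 gives, for small $\epsilon$,

$$\tau_1'<\dots<\tau_{2^l}'<\tau_{2^l}''<\dots<\tau_1''.$$

As $\epsilon\to0$, the values of $\tilde\kappa$ at these points tend alternately to $l+2-\eta/2$ and $l+1+\eta/2$. This proves the statement for $l+1$. □

THEOREM 5.1. *Let $n$ and $p$ be integers with $k=\min\{p+1,n-p\}\geq3$, and let $\eta\in(0,1/2)$. There is a problem* (P) *with $n$ variables and a bounded feasible set, satisfying Assumption 2.1, with the following property. For every $q\in[p+\eta,\,p+1-\eta]$, the field $\Phi_q$ has at least $2^{k-2}$ zeros, and at least $2^{k-3}$ of them are asymptotically stable strict local minimizers of $\Pi_q$.*

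PROOF. Start from Lemma 5.2 with $l=k-2$. Add $p-l$ nonnegative variables that have cost $1$ and appear in no equation. This adds the constant $p-l$ to $\kappa$.

Next add $r=n-1-p-l\geq1$ copies of the constraint $c^Tx\leq B$, each with its own slack variable. The resulting problem has $n$ variables. Its feasible set is bounded, because the previous optimal face was bounded.

For large $B$, a previous central point with parameter $e^\tau=t$ and objective value $v$ extends to a central point with parameter $t-r/(B-v)$. So if $B$ is large enough, there are $2^l$ successive points at which $\kappa$ is alternately greater than $p+1-\eta$ and less than $p+\eta$.

Also, $\kappa\to0$ as $\tau\to-\infty$. Hence $\kappa-q$ changes sign at least $2^l$ times, and at least $2^{l-1}$ of these changes are from negative to positive. Lemma 2.1 completes the proof. □

COROLLARY 5.1. *For $n$, $p$ and $k$ as in Theorem 5.1,*

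$$2^{k-2}\leq\sup\int_p^{p+1}Z(q)\,dq=O(2^kk^7),$$

*where the supremum is over all problems with $n$ variables that satisfy Assumption 2.1.*

PROOF. For the lower bound, let $\eta\to0$ in Theorem 5.1. For the upper bound, apply Theorem 4.2 with $\eta=2^{-i}$, $i\geq1$, and use $\sum_ii^22^{-i}<\infty$. □

In words, each unit by which $q$ moves inward from either end of $(0,n)$ roughly doubles the worst-case average number of zeros, regardless of the size of the program. We leave two questions open. The first is whether a singly exponential bound holds for every noninteger $q$, with no exceptional set. The second is whether $Z(q)$ is bounded in terms of $k$ alone when $q$ is an integer and the feasible set is bounded.
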